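# How Many Inputs Must Be Measured? Complete Unique-Hit Decision Tables under Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic DMN interprets decision tables relative to an ontology, so a decision can be reached before all its inputs are known. We ask how many of the $n$ inputs must be measured, adaptively, when each rule reads at most $k$ of them. We consider tables without default outputs that are complete and unique-hit with respect to the ontology. Under an unrestricted $\mathsf{ALCH}(\mathfrak D)$ ontology, $n-1$ measurements can be necessary even for $k=1$. Under a Horn ontology, we show that $O(k^2\log^3 b)$ deterministic measurements suffice, where $b$ is the number of rules after disjunctive conditions are split. For ontologies built from a fixed finite-domain constraint language with constants, we prove a dichotomy. If the language is Taylor and $k$ is fixed, a zero-error randomized strategy makes $n^{o(1)}$ measurements in expectation. Otherwise $\Omega(n)$ can be necessary for $k=1$. The dividing line is that of the dichotomy theorem for constraint satisfaction. Both upper bounds fail for the any-hit policy, already for $k=2$.

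## 1 Introduction

The Decision Model and Notation (DMN) represents business decisions as tables, whose columns are attributes and whose rows are rules. Two standard requirements on a table are *completeness*, meaning that some rule always applies, and compliance with its *hit policy*. The *unique-hit* policy forbids two rules to apply together. The *any-hit* policy allows this when their outputs agree (Calvanese et al. 2016).

Calvanese et al. (2019) place such tables in the context of an ontology, written for instance in the description logic $\mathsf{ALCH}(\mathfrak D)$. Completeness and the hit policy then concern only those inputs that the ontology permits. Their motivating example is a port authority that clears ships without measuring every attribute in its table, because the ontology supplies enough of the missing information.

This raises a quantitative question. Suppose that a table has many columns, but each rule reads at most $k$ of them. Every decision can then be justified afterwards by $k$ measurements. *Can it also be reached with few measurements?* Without an ontology, a classical argument shows that $O(k^2)$ measurements suffice for a complete table under either policy (Blum and Impagliazzo 1987). That argument needs conflicting rules to disagree on a common attribute. With an ontology, they may have no attribute in common.

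We show that the answer depends on both the ontology language and the hit policy. Throughout, completeness must be achieved by the rules, without a default output.

Our first result concerns Horn ontologies. For these, every complete unique-hit table can be evaluated with $O(k^2\log^3 b)$ measurements, where $b$ is the number of rules after disjunctive conditions are split (Theorem 1). The strategy is deterministic and runs in polynomial time given a reasoner for the ontology. In contrast, a complete any-hit table with $k=2$ can require half of its inputs to be measured (Proposition 1).

Our second result classifies all finite-domain constraint languages with constants (Theorem 2). If the language is Taylor, then for fixed $k$ every complete unique-hit table with $n$ inputs has a zero-error randomized strategy of expected cost $2^{O(\sqrt{\log n\log\log n})}$. For every other language, the cost can be linear in $n$. Thus, unless $\mathrm P=\mathrm{NP}$, short rules guarantee sublinear cost exactly when satisfiability for the language is tractable. This theorem bounds measurements only, not the time needed to choose them.

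Section 2 revisits the maritime case study, and Section 3 gives the definitions. Sections 4 and 5 prove the two results. Section 6 discusses related work, and Section 7 concludes.

## 2 Case Study

### 2.1 Domain Description

The ship clearance table of Calvanese et al. (2019) has five inputs: certificate date, length, draft, capacity, and cargo residuals. Their ontology lists eight ship types, each with an interval for length, draft, and capacity. The table is unique-hit, and it is complete with respect to this ontology.

Three measurements suffice here. The length determines which conditions on draft and capacity hold, so only the certificate and the residuals remain to be inspected.

### 2.2 Challenges

An ontology can also make a table valid while giving no help in evaluating it.

**Example 1.** A ship has $n$ holds, and the ontology states that exactly one contains hazardous cargo. The table has one 0/1 input per hold. Rule $j$ assigns berth $j$ if hold $j$ is hazardous. The table is complete and unique-hit, and every rule reads one input. Yet an inspector may have to open $n-1$ holds.

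This ontology is expressible in $\mathsf{ALCH}(\mathfrak D)$. We want to know which ontology languages permit such behaviour, possibly in a disguised form.

## 3 Tables, Ontologies, and Inspections

### 3.1 Decision Tables and Inspection Cost

Fix an ontology $\mathcal O$, a bridge concept $C$, and a table with input features $F_1,\dots,F_n$. We count the facet conditions on the inputs as part of $\mathcal O$. A *case* is a tuple $(x_1,\dots,x_n)$ such that, in some model of $\mathcal O$, an instance of $C$ has $F_i$-value $x_i$ for every $i$. We write $L$ for the set of cases and assume $L\neq\emptyset$.

A rule consists of an output and one S-FEEL condition per input. It *reads* the inputs whose condition is not "$-$". A table has *width* $k\ge1$ if each rule reads at most $k$ inputs. The table is

- *complete* if every case matches some rule;
- *unique-hit* if no case matches two rules;
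- *any-hit* if rules matched by the same case have the same output.

These are the notions of Calvanese et al. (2019), for tables without defaults and objects whose inputs are all defined.

**Strategies.** A *strategy* measures inputs of an unknown case one at a time, choosing each in the light of earlier answers. It stops when all cases consistent with the answers have the same output. Only inputs of the table can be measured.

Let $D$ be the least worst-case number of measurements of a strategy. A *randomized strategy* is a probability distribution over strategies, so it never errs. Its cost is the maximum, over cases, of the expected number of measurements. Let $R_0\le D$ be the least such cost. In asymptotic bounds, logarithms are taken to be at least 1.

### 3.2 Horn Ontologies

For each constant $c$ in column $i$, we introduce the *tests* $F_i\ge c$ and $F_i>c$ if $F_i$ is numerical, and the test $F_i=c$ if it is a string. The *profile* of a case is the set of tests it passes. We call $\mathcal O$ *Horn* for the table if the intersection of two profiles is always a profile.

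The usual Horn syntax guarantees this property. *Bodies* are built with $\sqcap$, $\sqcup$, and $\exists R$ from $\top$, concept names, assertions that a feature is defined, and tests of the three forms above on arbitrary features and constants. *Heads* are built with $\sqcap$, $\exists R$, and $\forall R$ from the same basic concepts, $\bot$, and arbitrary restrictions $\exists F.E$ on numerical features.

**Lemma 1.** An ontology consisting of inclusions *body* $\sqsubseteq$ *head*, role inclusions, and feature inclusions is Horn for every table.

*Proof.* We use the product construction of Horn (1951). Given two models, interpret concept names and roles componentwise on pairs of objects. A feature is defined on a pair if it is defined on both components. A numerical feature takes the smaller value. A string feature takes the common value if the two agree, and otherwise a fixed string occurring in neither the ontology nor the table.

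By structural induction, if a pair satisfies a body, then both components do. Likewise, if both components satisfy a head, then the pair does. Role and feature inclusions are preserved, so the product is a model. The profile of a pair is the intersection of the profiles of its components. ∎

**Example 2.** The ship ontology is Horn, although it is written with a disjunction over types. The least length, draft, and capacity of its eight types form the componentwise increasing chain

$$\begin{gathered}(135,0,500),\ (200,0,800),\ (215,10,1000),\ (250,11,3000),\\ (275,11,4000),\ (290,11,4000),\ (335,13,5000),\ (397,15.5,11000).\end{gathered}$$

Hence the componentwise minimum of two cases is a case of the earlier type.

### 3.3 Constraint Ontologies

A *constraint language with constants* is a finite set $\Gamma$ of relations on a finite set $A$ that includes every singleton $\{a\}$. A *$\Gamma$-ontology* states that, for instances of $C$, the inputs and possibly some auxiliary features take values in $A$ and satisfy a conjunction of constraints from $\Gamma$. It can be written in $\mathsf{ALCH}(\mathfrak D)$ by listing the tuples allowed by each constraint.

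A *polymorphism* is an operation on $A$ that, applied componentwise, preserves every relation in $\Gamma$. It then also preserves $L$. Because $\Gamma$ contains the singletons, every polymorphism $g$ is *idempotent*: $g(a,\dots,a)=a$. It is *cyclic* if $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$ for all arguments.

We use two known results.

**Fact 1** (Bulatov and Jeavons 2001; Barto and Kozik 2012). Exactly one of the following holds.

1. $\Gamma$ has a cyclic polymorphism of every prime arity $p>|A|$.
2. There are disjoint nonempty sets $A_0,A_1\subseteq A$ with the following property. For each polymorphism $f$ there is an index $i$ such that, for $c\in\{0,1\}$, we have $f(a_1,\dots,a_r)\in A_c$ whenever all arguments lie in $A_0\cup A_1$ and $a_i\in A_c$.

**Fact 2** (Geiger 1968). A nonempty relation preserved by all polymorphisms of $\Gamma$ is definable by an existentially quantified conjunction of $\Gamma$-constraints and equalities.

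In the first case of Fact 1, $\Gamma$ is called *Taylor*. Satisfiability of $\Gamma$-constraints is in P if $\Gamma$ is Taylor, and NP-complete otherwise (Bulatov 2017; Zhuk 2020). Our proofs do not use this last theorem.

## 4 Inspections under Horn Ontologies

### 4.1 A Deterministic Strategy

Call a condition *simple* if it is a numerical interval, or a string condition $c$ or $\mathtt{not}(c)$. Every S-FEEL condition is trivial or a disjoint union of simple ones. Splitting the conditions divides each rule into disjoint *boxes*. Let $b$ be the total number of boxes. If there are $m$ rules and each condition mentions at most $\ell$ constants, then $b\le m(\ell+1)^k$.

**Theorem 1.** Let a table of width $k$ with $b$ boxes be complete and unique-hit with respect to an ontology that is Horn for it. Then
$$D=O(k^2\log^3 b).$$
The strategy can be executed in polynomial time with an oracle for concept satisfiability with respect to the ontology.

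A simple condition requires at most one test to pass and at most one to fail. A box $t$ is therefore given by sets of tests $P_t$ and $Z_t$, with $|Z_t|\le k$. A profile $X$ matches $t$ if $P_t\subseteq X$ and $Z_t\cap X=\emptyset$. Every profile matches exactly one box.

Let $U$ be the unknown profile. To *probe* $t$ is to measure its inputs and record $U\cap(P_t\cup Z_t)$. This costs at most $k$ measurements. A box is *alive* if some profile consistent with the records matches it.

We describe one phase of the strategy, starting with $b\ge2$ boxes alive. The phase has made *progress* once at most $b-(b-1)/k$ boxes are alive.

For a set $Y$ of tests, let $\mathcal A(Y)$ be the set of boxes matched by profiles containing $Y$. A *step* is a pair $e=(t,v)$ with $v\in Z_t$, and we put $G_e=P_t\cup\{v\}$. Think of $e$ as the assumption $G_e\subseteq U$. We first find an assumption whose failure would be informative.

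**Lemma 2.** If $|\mathcal A(Y)|\ge2$, there is a step $e=(t,v)$ with $t\in\mathcal A(Y)$ such that learning $Y\subseteq U$ and $G_e\not\subseteq U$ makes progress.

*Proof.* Let $a=|\mathcal A(Y)|$. The intersection $X_0$ of all profiles containing $Y$ is a profile. Let $t$ be its box.

For $s\in\mathcal A(Y)\setminus\{t\}$, let $X_s$ be the intersection of the profiles that contain $Y$ and match $s$. Then $X_s$ matches $s$, so it does not match $t$. Since $P_t\subseteq X_0\subseteq X_s$, it meets $Z_t$. Hence some $v\in Z_t$ belongs to $X_s$ for at least $(a-1)/k$ boxes $s$.

A profile containing $Y$ but not $P_t\cup\{v\}$ must omit $v$, so it matches none of these boxes. At most $a-(a-1)/k\le b-(b-1)/k$ boxes remain. ∎

Repeating Lemma 2 may produce too many assumptions to check. The unique-hit policy lets a few of them stand in for the rest.

**Lemma 3.** Let $E$ be a set of at most $2^j$ steps with distinct boxes. There is $E'\subseteq E$ with $|E'|\le j+1$ such that no box of $E$ belongs to $\mathcal A\big(\bigcup_{e\in E'}G_e\big)$.

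*Proof.* Say that $e$ *excludes* $s$ if $s\notin\mathcal A(G_e)$. Every step excludes its own box.

Let $e,e'$ have distinct boxes $t,t'$, and suppose that neither excludes the box of the other. Then some profile $X\supseteq P_t$ matches $t'$, and some profile $X'\supseteq P_{t'}$ matches $t$. The profile $X\cap X'$ contains $P_t\cup P_{t'}$ and avoids $Z_t\cup Z_{t'}$. It matches both boxes, a contradiction.

Among any $z$ steps of $E$, one therefore excludes its own box and those of at least $(z-1)/2$ others. Select it and continue with the steps whose boxes are not yet excluded. Fewer than $z/2$ remain, so $j+1$ selections suffice. ∎

We now arrange the assumptions so that a failed one can be traced by binary search. Put $c_j=j(j+1)/2$.

**Lemma 4.** For every $j\ge0$ and every $Y$, one of the following holds.

- **(a)** If $Y\subseteq U$ is known, $c_j$ further probes suffice to make progress.
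- **(b)** There is a set $E$ of $2^j$ steps with distinct boxes in $\mathcal A(Y)$ such that, for each $e\in E$, if $Y\subseteq U$ and $G_e\not\subseteq U$ are known, then $c_j$ further probes suffice to make progress.

*Proof.* For $j=0$, (a) holds if $|\mathcal A(Y)|\le1$. Otherwise Lemma 2 gives (b).

For $j+1$, apply the induction hypothesis to $Y$. If it gives (a), we are done. Otherwise it gives a set $E_1$. Choose $E'\subseteq E_1$ by Lemma 3, and put
$$Y'=Y\cup\bigcup_{e\in E'}G_e .$$
The *checkpoint* consists of probing the at most $j+1$ boxes of $E'$. Suppose that $Y\subseteq U$ is known. If the checkpoint finds $G_e\not\subseteq U$ for some $e\in E'$, then $c_j$ further probes make progress, by the property of $E_1$. Otherwise it establishes $Y'\subseteq U$.

Now apply the induction hypothesis to $Y'$. If it gives (a), then running the checkpoint first gives (a) for $Y$, with $j+1+c_j=c_{j+1}$ probes.

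Otherwise it gives a set $E_2$. The boxes of $E_2$ lie in $\mathcal A(Y')\subseteq\mathcal A(Y)$, while no box of $E_1$ lies in $\mathcal A(Y')$. Thus $E=E_1\cup E_2$ has $2^{j+1}$ distinct boxes. A failed step of $E_1$ is handled directly. For a failed step of $E_2$, we run the checkpoint and then use the property of $E_1$ or of $E_2$, according to its outcome. This proves (b). ∎

*Proof of Theorem 1.* Take $Y=\emptyset$ and $j=\lfloor\log_2b\rfloor+1$. Since $2^j>b$, alternative (b) is impossible. Hence $O(\log^2b)$ probes make progress.

The profiles consistent with the records are again closed under intersection, so we can start a new phase with them and the surviving boxes. If $b_i$ boxes are alive after $i$ phases, then $b_i-1\le(b-1)(1-1/k)^i$. After $\lceil k\ln b\rceil$ phases only one is left, and it determines the output. Each probe costs at most $k$ measurements, which gives the bound.

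Whether some profile contains one given set and avoids another is a concept satisfiability test. Polynomially many such tests compute $\mathcal A(Y)$, $X_0$, and the sets $X_s$. The recursion in Lemma 4 makes $O(2^j)=O(b)$ calls. The strategy therefore runs in polynomial time with the oracle. ∎

The argument extends to decision requirements graphs (DRGs).

**Corollary 1.** Consider a DRG with $d$ tables, each of width $k$ with at most $b$ boxes, in which every table input is fed by an input datum or by another table. Suppose that on every case each table triggers exactly one rule, and that the ontology is Horn for the tests on input data occurring in the DRG. Then $O(d^5k^2\log^3b)$ measurements of input data determine all outputs.

*Proof.* Choose one box from each table, such that the chosen outputs satisfy the chosen conditions on the inputs they feed. Conjoin the conditions on input data. By induction along the graph, each case satisfies exactly one of these at most $b^d$ conjunctions. Each reads at most $dk$ inputs and requires at most $dk$ tests to fail. These are the only properties of boxes used above. ∎

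### 4.2 Limits

Theorem 1 fails if we weaken the hit policy or allow a default output. Its bound must also grow with both $k$ and $b$.

**Proposition 1.** Under ontologies of the form in Lemma 1, there are:

1. complete any-hit tables of width 2, with $2n$ inputs and $2n$ boxes, for which $D\ge n$ and $R_0\ge n/2$;
2. unique-hit tables of width 1, with $n$ inputs, $n$ boxes, and a default output, for which $R_0=n$;
3. for all $k\ge2$ and $h\ge1$, complete unique-hit tables of width $k+1$ with at most $2k^h$ boxes, for which $D\ge(k-1)h$.

*Proof.* All features take values in $\{0,1\}$, and in axioms we write $F$ for the test $F\ge1$.

(1) Take the axioms $F_1\sqcap\dots\sqcap F_n\sqsubseteq\bot$ and $H_j\sqsubseteq F_i$ for $i\ne j$. For each $j$, take the rules
$$H_j=1\ \Rightarrow\ \mathtt{yes},\qquad\qquad F_j=0,\ H_j=0\ \Rightarrow\ \mathtt{no}.$$
Some $F_j$ is 0, so the table is complete. If some $H_j$ is 1, no $\mathtt{no}$-rule matches, so the table is any-hit.

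For each $j$, consider the two cases with $F_j=0$ and with $F_i=1$, $H_i=0$ for all $i\ne j$. They differ only in $H_j$ and have different outputs. A strategy must therefore measure an input with index $j$. Until it does, the answers it receives do not depend on $j$. This takes $n$ measurements for some $j$, and at least $n/2$ on average over $j$.

(2) Let the $F_j$ be pairwise disjoint, let rule $j$ return $\mathtt{yes}$ if $F_j=1$, and let the default be $\mathtt{no}$. On the all-zero case, every input must be measured.

(3) Take one feature for each node of a complete $k$-ary tree of height $h$. The root holds, each child implies its parent, and siblings are disjoint. The rule for node $u$ outputs $u$ if $u$ holds and none of its children does.

An adversary maintains a current node, initially the root. It answers 1 on the path to that node and 0 elsewhere. A measurement in the subtree of a child eliminates that child. When only one child is left, the adversary moves to it. Each move takes at least $k-1$ measurements, and the output is undetermined until a leaf is reached. ∎

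## 5 Inspections under Constraint Ontologies

The Horn strategy relies on least profiles, which other constraint languages do not provide. Cyclic polymorphisms can take their place, at the price of randomization and a weaker bound.

**Theorem 2.** Let $\Gamma$ be a constraint language with constants on a finite set $A$.

1. If $\Gamma$ is Taylor, every table of width $k$ with $m$ rules that is complete and unique-hit with respect to a $\Gamma$-ontology satisfies
$$R_0\le |A|^{O(k)}\cdot2^{O(\sqrt{\log m\,\log\log m})},$$
where the constants depend only on $|A|$.
2. Otherwise, for every $n\ge2$, there are a $\Gamma$-ontology and a complete unique-hit table of width 1, with $n$ inputs and $n$ rules, such that $D\ge n-1$ and $R_0\ge(n-1)/2$.

Sections 5.1 and 5.2 prepare the first part. The idea is to combine many random cases by a cyclic polymorphism and consider the box matched by the result. Two such boxes must conflict unless they are equal. Cyclic symmetry ensures that probing one then has a fair chance of ruling out some values of the inputs of the other. This can happen only a limited number of times for each box. If the probes never settled the matter, we would eventually need more boxes than there are.

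### 5.1 A Branching Experiment

**Boxes and parameters.** Assume $|A|\ge2$ and put $q=|A|^k$. In this section, we split each rule into all satisfying assignments of the inputs it reads, and call these assignments boxes. Discarding those that no case matches leaves $b\le mq$ boxes. Every case matches exactly one.

Let $S_t$ be the set of inputs of box $t$. A *pattern* for $t$ is any assignment to $S_t$, so there are at most $q$ patterns. Probing $t$ means measuring $S_t$.

Let $h$ be the least positive integer with $h^{2h^2}\ge4b$. Let $p$ be the least prime exceeding both $(h+3)^2$ and $|A|$, and let $g$ be a cyclic polymorphism of arity $p$. Put
$$N=p^h,\qquad \eta=\frac1{qN^2},\qquad K=q^2N^5 .$$
Then
$$N^h\ge4b,\qquad N\ge12h,\qquad \log N=O\big(\sqrt{\log b\,\log\log b}\big).\tag{1}$$
For the last estimate, minimality of $h$ gives $h^2\log h=O(\log b)$, and Bertrand's postulate gives $\log p=O(\log h)$ for fixed $A$.

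Consider the complete $p$-ary tree of height $h$, which has $N$ leaves. If $X=(x^w)$ assigns a case to each leaf $w$, applying $g$ at every inner node produces a case $G(X)$ at the root.

**States.** Fix a probability distribution $\nu$ on $L$. A *history* $\tau$ is a partial assignment of the inputs that has positive probability. Let $L_\tau$ be the set of all cases extending $\tau$, and let $\nu_\tau$ be $\nu$ conditioned on $L_\tau$. A box is *alive* at $\tau$ if some member of $L_\tau$ matches it.

A *state* $\sigma$ of depth $j$ assigns a history $\sigma(u)$ to each node $u$ of depth $j$. We use two operations on states.

- *Probing* $t$ extends each $\sigma(u)$ by a pattern for $t$ drawn from $\nu_{\sigma(u)}$, independently for different $u$.
- *Splitting* produces the state $\sigma^+$ of depth $j+1$, in which each child inherits the history of its parent.

A state is *conclusive* if at most one box is alive at all of its histories. Both operations preserve conclusiveness.

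**The experiment.** We define a random experiment $\mathcal E_j(\sigma)$ for states of depth $j$, by downward induction on $j$. A run produces a final state of depth $h$ and an assignment $X$ of cases to the leaves. Its *outcome* is the box matched by $G(X)$.

In $\mathcal E_h(\sigma)$, the final state is $\sigma$, and the cases $x^w$ are drawn independently from $\nu_{\sigma(w)}$.

For $j<h$, let $\pi_\sigma$ be the distribution of the outcome of $\mathcal E_{j+1}(\sigma^+)$. The experiment $\mathcal E_j(\sigma)$ proceeds as follows.

1. Put $\sigma_0=\sigma$. For $i=0,\dots,K-1$, obtain $\sigma_{i+1}$ from $\sigma_i$ by probing a box drawn from $\pi_{\sigma_i}$.
2. Choose $i$ independently and uniformly from $\{0,\dots,K-1\}$, and run $\mathcal E_{j+1}(\sigma_i^+)$.

**Lemma 5.** In $\mathcal E_j(\sigma)$, the case at a leaf below a depth-$j$ node $u$ has distribution $\nu_{\sigma(u)}$. Cases at leaves with pairwise distinct depth-$j$ ancestors are independent.

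*Proof.* This is the definition when $j=h$. For $j<h$, fix leaves with distinct ancestors $u_1,\dots,u_r$, and fix cases $y_1,\dots,y_r$. By induction, given $\sigma_i$, these leaves receive these cases with probability $\prod_l\nu_{\sigma_i(u_l)}(y_l)$. Whichever box is probed, the nodes draw their answers independently from their own conditional distributions. A probe therefore preserves the expectation of this product, which thus equals $\prod_l\nu_{\sigma(u_l)}(y_l)$. ∎

### 5.2 The Experiment Is Likely to Be Conclusive

Fix a state $\sigma$ of depth $j<h$. A pattern is *possible* at a depth-$j$ node $u$ if some case in $L_{\sigma(u)}$ has it. It is *frequent* at $u$ if its probability under $\nu_{\sigma(u)}$ is at least $\eta$.

Box $t'$ *threatens* box $t$ if, for some $u$, there are a possible pattern for $t$ and a frequent pattern for $t'$ that no case in $L_{\sigma(u)}$ has together. Probing $t'$ then makes that pattern for $t$ impossible at $u$ with probability at least $\eta$.

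We call $t$ *exposed* at $\sigma$ if a box drawn from $\pi_\sigma$ threatens it with probability at least $1/N$.

**Lemma 6.** If $\sigma$ is not conclusive, the boxes that are not exposed have total $\pi_\sigma$-probability at most $3/N$.

*Proof.* Let $X$ come from $\mathcal E_{j+1}(\sigma^+)$. A child of a depth-$j$ node $u$ is *exceptional for $t$* if some leaf in its subtree carries a pattern for $t$ that is not frequent at $u$. Call $X$ *regular* if, for every $u$ and $t$, at most $h+2$ children of $u$ are exceptional for $t$.

By Lemma 5, a given leaf carries an infrequent pattern with probability at most $q\eta=N^{-2}$. These events are independent for leaves under distinct children. A union bound over $t$, $u$, and $h+3$ such leaves gives
$$\Pr[X\text{ is not regular}]\le bN\cdot N^{h+3}\cdot N^{-2(h+3)}\le\frac1{4N^2}.$$

Take two independent runs $X,X'$ with outcomes $T,T'$. We claim that *if both are regular, then one of $T,T'$ threatens the other.*

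Suppose not. For each $u$, let $I_u\subseteq\mathbb Z_p$ index the children exceptional for $T$ in $X$. Define $I'_u$ likewise for $T'$ in $X'$. Since $|I_u||I'_u|<p$, some cyclic shift of $I'_u$ is disjoint from $I_u$. Rotate the subtrees below each $u$ in $X'$ accordingly. As $g$ is cyclic, $G(X')$ does not change.

At each leaf $w$ below $u$, the patterns $x^w|_{S_T}$ and $x'^w|_{S_{T'}}$ are both possible at $u$, and now at least one is frequent. As there is no threat, some case $z^w$ has both. Let $Z=(z^w)$. The case $G(Z)$ agrees with $G(X)$ on $S_T$ and with $G(X')$ on $S_{T'}$. It matches both boxes, so $T=T'$.

Thus $T$ does not threaten itself. Every $u$ has a frequent pattern for $T$, since $q\eta\le1$. This must then be the only pattern for $T$ possible at $u$.

Let $s$ be any box alive at all histories of $\sigma$. For each $u$, choose a case in $L_{\sigma(u)}$ matching $s$, and assign it to all leaves below $u$. Call this assignment $Y$. By idempotence, $G(Y)$ matches $s$. Also, $Y$ and $X$ agree on $S_T$ at every leaf, so $G(Y)$ matches $T$. Hence $s=T$, and $\sigma$ is conclusive. This contradiction proves the claim.

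Let $\mu$ be the total probability of the unexposed boxes. Both $T$ and $T'$ are unexposed with probability $\mu^2$. When this happens, either a run is irregular or an unexposed outcome is threatened by the other outcome. Therefore $\mu^2\le N^{-2}+2\mu/N$, which gives $\mu\le(1+\sqrt2)/N$. ∎

A run *fails* if its final state is not conclusive. Let $f_j(\sigma,t)$ be the probability that $\mathcal E_j(\sigma)$ fails and has outcome $t$. Apart from a small error, each level spreads the failing runs $N$ times more thinly over the boxes.

**Lemma 7.** For every state $\sigma$ of depth $j$, there are numbers $\varepsilon(t)\ge0$ such that
$$f_j(\sigma,t)\le N^{-(h-j)}+\varepsilon(t)\quad\text{for all }t,\qquad\qquad \sum_t\varepsilon(t)\le\frac{3(h-j)}N .$$

*Proof.* For $j=h$, take $\varepsilon=0$. For $j<h$,
$$f_j(\sigma,t)=\frac1K\sum_{i<K}\mathbb E\big[f_{j+1}(\sigma_i^+,t)\big].\tag{2}$$
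If $\sigma_i$ is conclusive, then $f_{j+1}(\sigma_i^+,t)=0$. Otherwise, we bound this quantity by the induction hypothesis when $t$ is exposed, and by $\pi_{\sigma_i}(t)$ when it is not. By Lemma 6, in all cases
$$f_{j+1}(\sigma_i^+,t)\le N^{-(h-j-1)}\cdot\mathbf 1[t\text{ is exposed at }\sigma_i]+\varepsilon_i(t),\tag{3}$$
for nonnegative numbers $\varepsilon_i(t)$, depending on $\sigma_i$, with sum at most $3(h-j-1)/N+3/N$.

Fix $t$, and count the pairs $(u,a)$ such that $a$ is a pattern for $t$ possible at $u$. Along $\sigma_0,\dots,\sigma_K$, this count starts at no more than $Nq$ and never increases. Whenever $t$ is exposed, the next probe decreases it with conditional probability at least $\eta/N$. The expected number of indices $i<K$ at which $t$ is exposed is therefore at most
$$\frac{Nq}{\eta/N}=q^2N^4=\frac KN .$$
Substituting (3) into (2) proves the lemma, with $\varepsilon(t)=\frac1K\sum_{i<K}\mathbb E[\varepsilon_i(t)]$. ∎

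### 5.3 From the Experiment to a Strategy

*Proof of Theorem 2.* (1) Run $\mathcal E_0$ from the empty history. By Lemma 7 and the estimates in (1), it fails with probability at most
$$bN^{-h}+3h/N\le\tfrac12 .$$
If it does not fail, at least $b-1$ boxes are each dead at some leaf. At a uniformly random leaf, the expected number of dead boxes is thus at least $(b-1)/(2N)$.

Now let the actual case $x$ be drawn from $\nu$. The inspector chooses a uniformly random leaf $w$ and simulates the experiment. At each level, it chooses the index $i$ first and generates only $\sigma_0,\dots,\sigma_i$. Probes at the current ancestor of $w$ are answered by measuring $x$. All other answers are sampled privately.

By induction over the probes, given the simulation so far, $x$ has distribution $\nu_\tau$, where $\tau$ is the history at that ancestor. The simulation therefore has the same distribution as the experiment. It makes at most $hK$ real probes and eliminates at least $(b-1)/(2N)$ boxes in expectation.

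This holds for every $\nu$. There are finitely many cases and finitely many deterministic procedures with at most $hK$ probes. By the minimax theorem (Yao 1977), a single distribution over these procedures achieves the same guarantee on every case. We call it a phase.

After a phase with answers $\tau$, the set of cases extending $\tau$ is again preserved by $g$, by idempotence. We repeat the construction for this set and its alive boxes, keeping the same parameters. If $b_i$ boxes are alive after $i$ phases, then on every case
$$\Pr[b_i\ge2]\le\mathbb E[b_i-1]\le b\,e^{-i/(2N)} .$$
The expected number of phases until one box remains is therefore $O(N\log b)$, and
$$R_0=O\big(k\,h\,q^2N^6\log b\big).$$
Since $b\le m|A|^k$, we have $\sqrt{\log b\log\log b}=O\big(\sqrt{\log m\log\log m}+k\log|A|\big)$. The estimate of $\log N$ in (1) now gives the stated bound.

(2) Take $A_0,A_1$ from Fact 1. Let $L$ consist of the tuples in $(A_0\cup A_1)^n$ with exactly one entry in $A_1$. Applied to members of $L$, a polymorphism copies the positions of the $A_0$- and $A_1$-entries from one of its arguments. It therefore preserves $L$.

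By Fact 2, $L$ is definable from $\Gamma$ and equalities. No two coordinates of $L$ are always equal, so the equalities can be removed by substituting for quantified variables. Thus $L$ is the set of cases of a $\Gamma$-ontology.

Let rule $j$ output $j$ if $F_j\in A_1$. This table is complete and unique-hit. Fix $a_0\in A_0$ and $a_1\in A_1$, and consider the $n$ cases with one entry $a_1$ and all others $a_0$. On these, a strategy must either find $a_1$ or measure $n-1$ inputs. This costs $n-1$ measurements in the worst case and at least $(n-1)/2$ on average. ∎

**Corollary 2.** Fix a constraint language $\Gamma$ with constants and a width $k\ge1$. Over all $\Gamma$-ontologies and all complete unique-hit tables of width $k$ with $n$ inputs, the largest value of $R_0$ is at most $2^{O(\sqrt{\log n\log\log n})}$ if $\Gamma$ is Taylor, and is $\Theta(n)$ otherwise.

*Proof.* Discard the rules that no case matches. Distinct remaining rules contain distinct boxes, so $m\le(n|A|+1)^k$. Now apply Theorem 2. ∎

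With auxiliary features, the ontologies in Proposition 1 can be written using the constants and the Boolean relation $x\wedge y\to z$. This language is Taylor, since conjunction is cyclic. Theorem 2(1) therefore also fails for any-hit tables and for tables with defaults.

## 6 Related Work

Calvanese et al. (2016, 2019) formalize DMN tables and study how to verify them. Their output determinability task asks whether a given description of an object suffices to obtain an output. We ask instead how short a sufficient description can be made by adaptive measurement.

In query complexity, $D$ is decision tree depth, and $L$ is a promise on the input. The least width of a complete any-hit table corresponds to certificate complexity. The least width of a complete unique-hit table corresponds to unambiguous certificate complexity. Without a promise, all three are polynomially related (Buhrman and de Wolf 2002), and the quadratic bound in terms of unambiguous certificates is nearly tight (Ambainis et al. 2016).

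The closest work we know is that of Dafni et al. (2021). They extend these polynomial relations to highly symmetric domains, including permutations, perfect matchings, and balanced slices. Ben-David (2014) and Huffstutler et al. (2026) study conditions on promises that rule out large quantum speedups. Our domains need not have any symmetry among their coordinates, and on them the two certificate measures behave differently. On a subset of $\{0,1\}^n$ closed under conjunction, unambiguous certificates of size $k$ give depth $O(k^5\log^3n)$, by Theorem 1 with $b\le(2n+1)^k$. Ordinary certificates of size 2 allow linear depth. To our knowledge, neither Theorem 1 nor Theorem 2 was previously known.

For arbitrary finite sets of cases, depth can be bounded by a certificate-like parameter times $\log|L|$ (Hegedűs 1995; Moshkov 2005). That parameter also ranges over tuples outside $L$, and $\log|L|$ can be linear in $n$. These bounds therefore do not yield ours.

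Several ingredients of our proofs have precedents. Lemma 2 adapts the frequent-literal argument of Ehrenfeucht and Haussler (1989). The selection in Lemma 3 is the greedy construction of a dominating set in a tournament (Erdős 1963), and resembles the halving protocol of Yannakakis (1991). The checkpoints of Lemma 4 follow the recursive pattern of Bennett (1989). Shifting small sets of arguments apart is a familiar use of cyclic operations in promise constraint satisfaction (Barto et al. 2021). Revealing coordinates to remove dependencies is the idea behind correlation rounding (Raghavendra and Tan 2012).

## 7 Conclusions

In the presence of an ontology, the hit policy affects how much information a decision needs. Complete unique-hit tables with short rules require few measurements under every Horn ontology. Among finite-domain constraint languages with constants, tables of this kind and of fixed width always have subpolynomial randomized cost exactly when the language is Taylor. Any-hit tables offer neither guarantee.

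Two quantitative questions remain open. For Horn ontologies, there is a gap between the lower bound $\Omega(k\log b/\log k)$ and the upper bound $O(k^2\log^3b)$. For general Taylor languages, we do not know whether the bound can be made polynomial in $k$ and $\log m$, or whether the strategy can be made deterministic and efficient.
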